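# A Sharp Small-Noise Lower Bound for Online Demand Shaping with Non-Interruptible Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees that online demand shaping approaches the offline optimum assume that a valley-filling schedule exists in every timeslot. We study what is achievable without this assumption when all deferrable applications (DAs) are non-interruptible. Let their durations be multiples of $g\ge2$ timeslots, and let their traffic average $\mu$ per timeslot. Let the base traffic have i.i.d. prediction errors with variance $\sigma^2$ and third absolute moment $O(\sigma^3)$. We prove that, on long horizons and as $g\sigma/\mu\to0$, every online algorithm leaves an expected variance of at least
$$(1-o(1))\,\frac{\pi^2}{3}(g^2-1)\frac{\sigma^4}{\mu^2}$$
in the aggregate traffic, whatever the deadlines, rates and mean base traffic. The constant is best possible. For Gaussian errors, a flat mean, and many small DAs that may run at any time, we give an online algorithm that attains it for every fixed mixture of durations with greatest common divisor $g$. The algorithm discretizes Dyson's circular Brownian motion. On the same instances the offline variance is asymptotically at most half as large, so no online algorithm has a vanishing gap.

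**Index Terms.** Demand shaping, online algorithm, lower bound, non-interruptible applications, Dirichlet eigenvalue, Dyson Brownian motion.

## I. Introduction

A cellular network must be built for its peak traffic, so an operator gains by moving delay-tolerant applications into quiet periods. Some of these applications, such as a film or a video call, run at a constant rate and cannot be paused. Starting one commits the network for several timeslots, before the other traffic in those timeslots is known.

Zhou and Chen [1] include such *discrete* deferrable applications (DAs) in a model whose objective is the time variance of the aggregate traffic. Their Theorem 5 bounds the gap between their online and offline algorithms by a rounding term and a prediction term. The first vanishes when individual DAs are small. The second is of order $(\log T)/T$ over $T$ timeslots when prediction errors have short memory. The theorem assumes that a valley-filling schedule exists at every time. The authors expect this to hold when deferrable traffic is plentiful, and they note that the analysis without it is difficult [1, Remark 4].

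In this paper we find the best guarantee that survives without the assumption, when all DAs are discrete and prediction errors are small. The answer depends on the arithmetic of the durations. If all durations are multiples of $g$, the cumulative traffic served in the $g$ residue classes of time behaves like $g$ ordered particles on a circle of length $\mu$. Cancelling prediction errors makes the particles diffuse. They cannot cross, because a crossing would mean starting a negative number of DAs. The effort needed to keep them apart appears as variance.

Specifically, we prove three results. We state them here for i.i.d. errors and long horizons, to leading order as $g\sigma/\mu\to0$.

1. Every online algorithm, on every instance, has expected variance at least $\rho=\frac{\pi^2}{3}(g^2-1)\sigma^4/\mu^2$. The errors need only a third absolute moment $O(\sigma^3)$, and the bound is uniform in $g$ (Theorem 1).
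2. For Gaussian errors, flat mean base traffic and small DAs with unrestricted time windows, an online algorithm attains $\rho$. This holds for every fixed mixture of durations with greatest common divisor $g$ (Theorem 2).
3. On those instances the offline variance is at most $\rho/2$ (Theorem 3). For $g\ge2$, every online algorithm therefore has a relative gap of at least 100% (Corollary 1).

The theorems also give upper and lower bounds for the filtered errors of [1], under a summability condition. These match to leading order for $g=2$ and $g=3$.

Section II discusses earlier work, and Section III sets up the model. Section IV proves the lower bound, and Section V gives the matching algorithm. Section VI treats the offline benchmark. Section VII evaluates some examples, and Section VIII concludes.

## II. Related Work and Issues

The online analysis in [1] extends that of Gan *et al.* [2] for continuously adjustable loads, and its treatment of discrete loads builds on [3]. Chen *et al.* [4] prove concentration for the algorithm of [2]. The average-case guarantees in [1], [2], [4] all assume valley filling, and [4] names the removal of this assumption as an open challenge. Nakahira *et al.* [5] minimize variance for jobs with adjustable service rates. Liu *et al.* [6] study worst-case competitive ratios for non-preemptive jobs under convex costs. We know of no earlier sharp variance bound for non-interruptible loads under random base traffic. Describing such loads by their aggregate start rates is standard; see, e.g., [7].

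Mathematically, the closest work is by Lifshits and Setterqvist [8]. They find the least energy of a Markovian pursuit that stays within a fixed distance of a Wiener process. Our constant for $g=2$ is theirs after rescaling. The corresponding offline constant is found in [9]. More generally, confining a diffusion to a domain at quadratic cost is known to be governed by the principal Dirichlet eigenvalue [10], [11]. We borrow the logarithmic potential from that theory.

Three other tools are classical. The eigenfunction we use is that of non-colliding Brownian motions on a circle [12], [13]. Identity (6) below is a blockwise Beveridge–Nelson decomposition [14]. The upper bound uses Talagrand's inequality [15]. Our contribution is to find this geometry in non-interruptible scheduling, and to prove matching bounds for the discrete-time scheduling problem itself.

Two restrictions matter. First, the lower bound needs a common divisor $g\ge2$. This holds if all DAs have one duration of at least two timeslots, or if durations come in units of $g$ timeslots. Theorem 2 shows that the restriction is necessary. Second, we exclude continuous DAs, apart from the small amount allowed in Remark 1. The experiments in [1], which contain many continuous DAs, are outside our scope.

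## III. System Model and Problem Formulation

We use the model of [1], with timeslots $t\in\mathcal T=\{1,\dots,T\}$.

### A. Non-Deferrable Applications

**Assumption 1.** The base traffic is $b(t)=\bar b(t)+w(t)$, where $\bar b$ is deterministic and
$$w(t)=\sum_{\tau}f(t-\tau)e(\tau).\tag{1}$$
Here $e(\tau)=0$ for $\tau\le0$. The errors $e(1),e(2),\dots$ are i.i.d. with mean $0$, variance $\sigma^2>0$ and $\kappa:=(E|e(1)|^3)^{1/3}<\infty$. The filter satisfies $f(a)=0$ for $a<0$, $f(0)=1$, and $\Gamma:=\sum_{a\ge0}(1+a)|f(a)|<\infty$. □

We call the errors *white* if $w=e$.

### B. Deferrable Applications

There are $N$ DAs, all known in advance. DA $n$ must run at rate $r_n$ for $l_n$ consecutive timeslots inside a given window in $\mathcal T$.

**Assumption 2.** All DAs are of this kind, and every $l_n$ is a multiple of $g$. □

Let $p(t)$ be the total deferrable traffic at time $t$. Its time average is $\mu=\frac1T\sum_n r_nl_n$.

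An *online* algorithm decides which DAs start at time $t$ using $e(1),\dots,e(t)$ and independent randomness. It can therefore compute all the predictions used in [1]. An *offline* algorithm sees all of $e$. Our lower bounds also allow a DA to be split into fractions that start at different times, as in the convex relaxation of [1].

### C. Problem Formulation

The objective is the time variance of the aggregate traffic,
$$W=\frac1T\sum_{t\in\mathcal T}\Big(b(t)+p(t)-\frac1T\sum_{\tau\in\mathcal T}\big(b(\tau)+p(\tau)\big)\Big)^2 .$$
In the notation of [1], $W=N^2V(d)$. Define
$$\lambda=\frac\mu g,\qquad \epsilon=\frac{\Gamma\kappa}{\lambda},\qquad \rho=\frac{\pi^2}{3}(g^2-1)\frac{\sigma^4}{\mu^2}.\tag{2}$$
Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $|\sum_af(a)z^a|$ over the $g$-th roots of unity $z\ne1$. For $g=1$ set both to $0$. For white errors and $g\ge2$ we have $\gamma_\pm=\Gamma=1$.

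In all constructions and proofs we choose the unit of traffic so that $\lambda=1$, i.e., $\mu=g$. Then $\sigma\gamma_\pm\le\sigma\Gamma\le\epsilon$. The letter $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

### D. Schedules as Ordered Particles

Cut each DA into consecutive pieces of length $g$. Let $u(t)\ge0$ be the total rate of the pieces that begin at time $t$, and let $U$ satisfy $U(t)-U(t-1)=u(t)$. Then $\sum_tu(t)=T$ and
$$p(t)=\sum_{i=0}^{g-1}u(t-i)=U(t)-U(t-g).\tag{3}$$
The points $U(t-g+1)\le\dots\le U(t)$ span at most $p(t)$. This leads us to the convex set
$$A_c=\{y\in\mathbb R^g:\ y_1<\dots<y_g<y_1+c\}$$
and the function
$$\psi_c(y)=\prod_{i<j}\sin\frac{\pi(y_j-y_i)}{c}.$$
The function $\psi_c$ is positive and log-concave on $A_c$, and it vanishes on the boundary. By the Vandermonde formula it is a constant multiple of $\det[\exp(2\pi\mathrm i\,k y_j/c)]$, where $k$ ranges over $-\frac{g-1}2,\dots,\frac{g-1}2$ in unit steps. Since $\sum k^2=g(g^2-1)/12$,
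$$\Delta\psi_c=-\Lambda_c\psi_c,\qquad \Lambda_c=\frac{\pi^2g(g^2-1)}{3c^2}.\tag{4}$$

Next we separate new information from old. For $1\le j\le g$, put
$$\zeta_k(j)=\sum_{i=1}^gH_{ji}\,e((k-1)g+i),\qquad R_k(j)=\sum_{m\ge0}\sum_{\tau\le kg}f(kg+j+mg-\tau)e(\tau),\tag{5}$$
where $H_{ji}$ is the sum of $f(a)$ over $a\equiv j-i \pmod g$. Then
$$w((k-1)g+j)+R_k(j)=R_{k-1}(j)+\zeta_k(j).\tag{6}$$
Indeed, the left side equals $\sum_{m\ge0}\sum_{\tau\le kg}f((k-1)g+j+mg-\tau)e(\tau)$. Splitting this sum at $\tau=(k-1)g$ gives the right side. We also use two facts.

- **(F1)** Each of $w(t)$, $\zeta_k(j)$ and $R_k(j)$ is a linear combination of errors whose coefficients have absolute sum at most $\Gamma$. For $R_k(j)$, note that $f(a)$ occurs at most $a$ times.
- **(F2)** The vectors $\zeta_1,\zeta_2,\dots$ are i.i.d. Since $H$ is circulant, their covariance $\sigma^2HH^\top$ preserves $\mathbf 1^\perp$. Its eigenvalues there lie in $[\sigma^2\gamma_-^2,\sigma^2\gamma_+^2]$.

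Identity (6) and both facts hold equally for a two-sided i.i.d. sequence $e$.

## IV. Lower Bound for Online Demand Shaping

### A. Reduction to a Stationary Schedule

We first remove the horizon, the windows and the mean profile by averaging over time shifts. Let $f_T(a)=\max\{1-a/T,0\}f(a)$.

**Lemma 1.** Fix any algorithm, and extend $e$ to a two-sided i.i.d. sequence. There is a bounded process $u^*\ge0$ of mean $1$, with $u^*(t)$ a fixed function of $e(t+\cdot)$, such that
$$J:=E\big(w^*(0)+p^*(0)-g\big)^2\le E[W]+\epsilon^2/T .$$
Here $p^*(t)=\sum_{i=0}^{g-1}u^*(t-i)$ and $w^*(t)=\sum_af_T(a)e(t-a)$. If the algorithm is online, then $u^*(t)$ depends only on $e(\tau)$, $\tau\le t$. □

*Proof.* Since $W$ is convex in $u$, averaging $u$ over the algorithm's own randomness does not increase $E[W]$. We may thus take $u$ to be a function of $e$.

Let $b_0$ and $\bar w$ be the time averages of $\bar b$ and $w$. On $\mathcal T$, put $v=\bar b-b_0+w+p-g$. Its time average is $\bar w$, so
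$$\frac1T\sum_{\tau\in\mathcal T} Ev(\tau)^2=E[W]+E\bar w^2\le E[W]+\frac{\sigma^2\Gamma^2}{T}.$$

For a function $X(\tau;e)$ of $\tau\in\mathcal T$ and $e(1),\dots,e(T)$, define
$$X^*(t)=\frac1T\sum_{\tau\in\mathcal T}X\big(\tau;\,e(\cdot+t-\tau)\big).$$
This operation is linear, and it preserves nonnegativity and causality. Both $u$ and $p$ vanish outside $\mathcal T$, so (3) gives $p^*(t)=\sum_{i=0}^{g-1}u^*(t-i)$. Also $Eu^*(t)=1$, and (1) gives the stated formula for $w^*$. Finally $v^*=w^*+p^*-g$, and Jensen's inequality gives $Ev^*(0)^2\le\frac1T\sum_\tau Ev(\tau)^2$. ∎

### B. A Potential Function

The particles need not lie in $A_g$, because $p(t)$ can exceed $g$. We therefore extend $-\log\psi_c$ to all of $\mathbb R^g$, keeping track of the dependence on $g$.

Fix $\delta\in(0,1]$ and $c=g(1+\delta)$. For $1\le m<g$ and $z\in[0,g]$, let
$$\phi_m(z)=-\log\sin\frac{\pi(z+m\delta)}c .$$
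Extend $\phi_m$ beyond each endpoint by its second-order Taylor polynomial there. Put
$$\Phi(x)=\sum_{i<j}\phi_{j-i}(x_j-x_i),$$
and let $D(x)$ be the distance from $x$ to the closure $\bar A_g$.

**Lemma 2.** The function $\Phi$ is convex, twice continuously differentiable, and invariant under adding multiples of $\mathbf 1$. For all $x,y\in\mathbb R^g$:

(a) $\nabla^2\Phi(x)\preceq C\delta^{-2}I$;

(b) $\Phi(x-y)\ge\Phi(x)-\langle\nabla\Phi(x),y\rangle+\frac12y^\top\nabla^2\Phi(x)y-C\delta^{-3}\sum_j|y_j|^3$;

(c) $\Delta\Phi(x)-\|\nabla\Phi(x)\|^2\ge\Lambda_c-C\delta^{-3}\sqrt g\,D(x)-C\delta^{-4}D(x)^2$. □

*Proof.* Let $\bar m=\min\{m,g-m\}$. On $[0,g]$ the sine in $\phi_m$ is at least $2\bar m\delta/c$. Hence $0\le\phi_m''\le C(\bar m\delta)^{-2}$ on $\mathbb R$, and $\phi_m''$ is Lipschitz with constant $C(\bar m\delta)^{-3}$.

Each coordinate belongs to at most two pairs with a given value of $\bar m$. The series $\sum\bar m^{-2}$ and $\sum\bar m^{-3}$ converge. Summing over pairs therefore gives (a), (b) and
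$$|\Delta\Phi(x)-\Delta\Phi(x')|\le C\delta^{-3}\sum_j|x_j-x_j'|\le C\delta^{-3}\sqrt g\,\|x-x'\|.\tag{7}$$

On $\bar A_g$ we have $\Phi(x')=-\log\psi_c(x'+\delta(1,\dots,g))$. By (4), $\Delta\Phi(x')-\|\nabla\Phi(x')\|^2=\Lambda_c$ there. In particular $\|\nabla\Phi(x')\|^2\le\Delta\Phi(x')\le Cg\delta^{-2}$.

Let $x'$ be the point of $\bar A_g$ nearest to $x$. By (a), $\|\nabla\Phi(x)\|\le\|\nabla\Phi(x')\|+C\delta^{-2}D(x)$. Squaring this and using (7) gives (c). ∎

### C. Performance Limit of Online Algorithms

**Theorem 1.** Let Assumptions 1–2 hold with $g\ge2$. For every horizon, mean profile, and choice of rates and windows, every online algorithm satisfies
$$E[W]\ \ge\ \gamma_-^4\,\rho-C\lambda^2\Big(\epsilon^{17/4}+\frac{\epsilon^2}{T}\Big).\qquad\square$$

The main term is of order $\lambda^2\epsilon^4$ when $\kappa/\sigma$ and $\Gamma/\gamma_-$ are bounded. It then dominates once $\epsilon$ is small and $T\gg\epsilon^{-2}$.

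*Proof.* Take the stationary schedule of Lemma 1. Since $\gamma_-^4\rho\le4\epsilon^4$, we may assume $\epsilon\le1$ and $J\le4\epsilon^4$. We drop the stars and set $v=w+p-g$ and $U(0)=0$.

Define $\zeta_k$ and $R_k$ by (5) with the filter $f_T$. Let $\gamma_T$ be the value of $\gamma_-$ for this filter, and put $s=\sigma^2\gamma_T^2\le\epsilon^2$. Since $\sum_a|f(a)-f_T(a)|\le\Gamma/T$,
$$s^2\ge\sigma^4\gamma_-^4-4\epsilon^4/T.\tag{8}$$

Define the state $x_k(j)=U((k-1)g+j)-R_k(j)$, and let $\mathbf v=(v(1),\dots,v(g))$. By (3) and (6),
$$x_1=x_0+g\mathbf 1+\mathbf v-\zeta_1,\qquad E\|\mathbf v\|^2=gJ.$$
By stationarity, $x_0$ and $x_1$ have the same law modulo multiples of $\mathbf 1$. Because the algorithm is online, $x_0$ is independent of $\zeta_1$.

We first check that $x_0$ is close to $\bar A_g$. The vector $(U(1-g),\dots,U(0))$ is ordered and spans at most $p(0)=g+v(0)-w(0)$. Capping its entries at $U(1-g)+g$ puts it in $\bar A_g$. Thus $D(x_0)\le\sqrt g\,|v(0)-w(0)|+\|R_0\|$, and (F1) gives
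$$\big(E\,D(x_0)^2\big)^{1/2}\le\sqrt g\,(\sqrt J+2\epsilon)\le4\sqrt g\,\epsilon.\tag{9}$$

Now we estimate $\Phi(x_0-\zeta_1)=\Phi(x_1-\mathbf v)$ from both sides. All expectations are finite, since $\Phi$ grows at most quadratically. The Hessian of $\Phi$ is positive semidefinite and annihilates $\mathbf 1$. So Lemma 2(b), independence, (F1) and (F2) give
$$E\Phi(x_0-\zeta_1)\ge E\Phi(x_0)+\frac s2E\Delta\Phi(x_0)-Cg\delta^{-3}\epsilon^3 .$$
Lemma 2(a) gives
$$E\Phi(x_1-\mathbf v)\le E\Phi(x_1)-E\langle\nabla\Phi(x_1),\mathbf v\rangle+C\delta^{-2}gJ .$$
Combine the two, cancel $E\Phi(x_0)=E\Phi(x_1)$, and multiply by $2s$. Using $-2s\langle\nabla\Phi,\mathbf v\rangle\le s^2\|\nabla\Phi\|^2+\|\mathbf v\|^2$ and stationarity, we obtain
$$s^2E\big[\Delta\Phi(x_0)-\|\nabla\Phi(x_0)\|^2\big]\le gJ+Cg\big(\delta^{-2}\epsilon^6+\delta^{-3}\epsilon^5\big).$$
By Lemma 2(c) and (9),
$$J\ge s^2\,\frac{\pi^2(g^2-1)}{3g^2(1+\delta)^2}-C\big(\delta^{-3}\epsilon^5+\delta^{-4}\epsilon^6\big).$$
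Take $\delta=\epsilon^{1/4}$ and use (8). This gives $J\ge\gamma_-^4\rho-C\epsilon^{17/4}-C\epsilon^4/T$. Lemma 1 completes the proof. ∎

**Remark 1.** The theorem also covers random DAs that are independent of $e$, with $\mu$ replaced by its expectation. One averages over them in the first step of Lemma 1. If continuous DAs with total rate in $[0,q]$ are added, the resulting bound on $\sqrt{E[W]}$ drops by at most $q/2$, by the triangle inequality. □

## V. Online Demand Shaping Algorithm

We now attain the bound on instances where the DAs have all possible time flexibility.

**Assumption 3.** The errors are Gaussian, $\bar b$ is constant, every window is $\mathcal T$, and every rate is at most $r$. The DAs form $L$ classes with durations $gm_1,\dots,gm_L$, where $\gcd(m_1,\dots,m_L)=1$. Class $i$ carries a fraction $\alpha_i>0$ of the deferrable traffic. □

Here $g\ge1$ is allowed. In Sections V and VI, limits are taken as $T\to\infty$ and $r\to0$, with all other parameters fixed. Thus the number of DAs grows while the prediction error remains a fixed fraction of the traffic. Constants in $O(\cdot)$ may depend on the fixed parameters.

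### A. From a Plan to a Schedule

We will first plan the cumulative starts $U$ and then realize the plan with actual DAs.

Let $S_m(z)=1+z+\dots+z^{m-1}$. The polynomials $S_{m_i}$ have no common root, because $\gcd(m_1,\dots,m_L)=1$. Also, $1-\sum_i\alpha_iS_{m_i}(z)/m_i$ is divisible by $1-z$. By Bézout's identity there are real polynomials $B_i$ with
$$\sum_iS_{m_i}(z)\Big[\frac{\alpha_i}{m_i}+(1-z)B_i(z)\Big]=1.\tag{10}$$
Write $\|B_i\|_1$ for the absolute sum of the coefficients of $B_i$, and put
$$K=\max\Big\{12,\ \max_i\frac{32gm_i\|B_i\|_1}{\alpha_i}\Big\}.$$
For a single duration, $B_1=0$ and $K=12$ for every $g$. From now on assume $\epsilon\le(4K)^{-2}$, and set
$$\eta=\sqrt\epsilon,\qquad\delta=K\eta\le\tfrac14,\qquad c=g(1-2\delta).$$

A *plan* is a random sequence on $\mathcal T$ of the form
$$U(kg+j)=kg+j\delta+X_k(j)+\xi(kg+j),\qquad k\ge0,\ 1\le j\le g,$$
that satisfies
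$$X_k\in A_c,\quad\|X_k-X_{k-1}\|\le2g\eta,\quad|\xi|\le3\eta,\quad \Pr\Big(\max_k|\mathbf 1^\top X_k|>T^{2/3}\Big)=o(T^{-2}).\tag{11}$$
Its *planned traffic* is $p_U(t)=U(t)-U(t-g)$ for $t>g$, and $p_U(t)=0$ for $t\le g$.

**Lemma 3.** For every plan there is a feasible schedule, with no DA split, such that $\frac1T\sum_tE(p(t)-p_U(t))^2\to0$. Its decisions at time $t$ depend only on $U(1),\dots,U(t)$. □

*Proof.* **Step 1: the start rate is positive.** Let $u(t)=U(t)-U(t-1)$. For $t=kg+j$ with $j\ge2$, (11) gives $u(t)\ge\delta-6\eta\ge\delta/2$. For $j=1$ and $k\ge1$,
$$u(t)\ge\delta+g\delta+\big[X_{k-1}(1)+c-X_{k-1}(g)\big]+\big[X_k(1)-X_{k-1}(1)\big]-6\eta\ge\delta/2,$$
because the first bracket is positive and the second is at least $-2g\eta$. Moreover $|p_U(t)-g|\le8g\eta$ for $t>g$. Hence $u$ is bounded, and for $t\ge g+2$,
$$|u(t)-u(t-g)|=|p_U(t)-p_U(t-1)|\le16g\eta.$$

**Step 2: splitting among the classes.** Let $z$ act as a delay by $g$ timeslots. Fix a sufficiently large constant $t_0$. Put $u_i(t)=0$ for $t<t_0$, and
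$$u_i=\Big[\frac{\alpha_i}{m_i}+(1-z)B_i(z)\Big]u\qquad\text{for }t\ge t_0.$$
For $t\ge t_0$, Step 1 gives $u_i(t)\ge\alpha_i\delta/(2m_i)-16g\eta\|B_i\|_1\ge0$. Starting class $i$ at rate $u_i$ starts pieces at rate $S_{m_i}(z)u_i$. By (10), these rates add up to $u$ after $O(1)$ initial timeslots.

**Step 3: serving the exact total.** The rates of the DAs in class $i$ sum to $\alpha_iT/m_i$. Define the cumulative starts
$$U_i(t)=\min\Big\{(1+T^{-1/4})\sum_{\tau\le t}u_i(\tau),\ \frac{\alpha_iT}{m_i}\Big\}\qquad\text{for }t\le T-gm_i,$$
and $U_i(t)=\alpha_iT/m_i$ afterwards. Then every DA finishes by time $T$.

Suppose $\max_k|\mathbf 1^\top X_k|\le T^{2/3}$. Then $U(t)=t+O(T^{2/3})$. The $B_i$ term telescopes, so $\sum_{\tau\le t}u_i(\tau)=\alpha_it/m_i+O(T^{2/3})$. Each class is thus exhausted at time $T-\Theta(T^{3/4})$, before the forced final start. The resulting traffic is bounded, and it equals $(1+T^{-1/4})p_U(t)$ outside $O(T^{3/4})$ timeslots.

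The complementary event has probability $o(T^{-2})$, and on it the traffic is at most $T$. So the mean squared error tends to $0$.

**Step 4: rounding.** Order the DAs within each class. Start a DA at the first time when $U_i(t)$ reaches the sum of its rate and the rates of its predecessors. The actual cumulative starts then lie in $[U_i(t)-r,U_i(t)]$. The traffic changes by at most $Lr$ in each timeslot. ∎

### B. Online Algorithm

Let $\tilde e(t)$ be $e(t)$ clipped to $[-\eta/\Gamma,\eta/\Gamma]$. Let $\tilde w$ be given by (1) with $\tilde e$ in place of $e$. From here on, $\zeta_k$ and $R_k$ are also computed from $\tilde e$, with the filter $f$. By (F1), all entries of $\tilde w$, $\zeta_k$ and $R_k$ are at most $\eta$ in absolute value.

The clipping level is at least $\epsilon^{-1/2}$ standard deviations. Hence $E(e(t)-\tilde e(t))^2\le\sigma^2\exp(-1/(2\epsilon))$, and
$$\big(E(w(t)-\tilde w(t))^2\big)^{1/2}\le\epsilon\exp(-1/(4\epsilon))\le\epsilon^3.\tag{12}$$

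Set $s=\sigma^2\gamma_+^2+\epsilon^3\le2\epsilon^2$, and let $h=-2s\log\psi_c\ge0$ on $A_c$. For $x\in\mathbb R^g$, define
$$Q(x)=\min_{y\in A_c}\big\{\|y-x\|^2+h(y)\big\},$$
and let $P(x)$ be the minimizer. It exists and is unique, because $h$ is convex and tends to infinity at the boundary.

---

**Algorithm 1: Online demand shaping with repelling particles**

Set $Y_0=\frac cg(1,\dots,g)$. At timeslot $t=kg+j$, with $1\le j\le g$:

1. If $j=1$ and $k\ge1$, compute $Y_k=P(Y_{k-1}-\zeta_k)$.
2. Set $U(t)=kg+j\delta+Y_k(j)+R_k(j)-\tilde w(t)$.
3. Start DAs by the rule in Lemma 3.

---

Define the correction $a_k=Y_k-Y_{k-1}+\zeta_k$. By (6), for $k\ge1$,
$$p_U(kg+j)+\tilde w(kg+j)=g+a_k(j).\tag{13}$$
So the plan cancels the clipped errors exactly, and only the corrections remain. The first-order condition for $P$ reads
$$a_k=s\nabla\log\psi_c(Y_k),\qquad\text{i.e.,}\qquad a_k(j)=\frac{\pi s}{c}\sum_{i\ne j}\cot\frac{\pi(Y_k(j)-Y_k(i))}{c}.\tag{14}$$
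In particular $\mathbf 1^\top a_k=0$.

**Remark 2.** The drift (14) is that of Dyson's circular Brownian motion [12], [13]. Step 1 is an implicit Euler step for it. Such steps are used to simulate non-colliding particles in [16]. □

### C. Performance Analysis of the Online Algorithm

We use Talagrand's inequality [15] in the following form. If $\nu_0$ is Gaussian on $\mathbb R^g$ with covariance $sI$, and $\nu$ is any probability measure, then there is a coupling $(x,y')$ of $\nu_0$ and $\nu$ with $E\|x-y'\|^2\le2s\,\mathrm{KL}(\nu\|\nu_0)$.

**Lemma 4.** For every $y\in A_c$:

(a) $\|P(y-\zeta_1)-y\|\le2g\eta$;

(b) $E\,Q(y-\zeta_1)\le h(y)+s^2\Lambda_c$. □

*Proof.* (a) Let $y'=P(y)$. Let $\theta_{ij}=\pi(y_j-y_i)/c$, and define $\theta'_{ij}$ likewise from $y'$. Concavity of the sine on $[0,\pi]$ gives $0<\sin\theta\le\sin\theta'+(\theta-\theta')\cos\theta'$. By the first-order condition,
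$$\|y'-y\|^2=s\sum_{i<j}(\theta'_{ij}-\theta_{ij})\cot\theta'_{ij}\le s\binom g2\le g^2\epsilon^2.$$
The proximal map $P$ is nonexpansive. Hence $\|P(y-\zeta_1)-y\|\le\sqrt g\,\eta+g\epsilon\le2g\eta$.

(b) The function $Q$ is convex, grows at most quadratically, and is invariant under adding multiples of $\mathbf 1$. We claim that
$$E\,Q(y-\zeta_1)\le\int Q\,d\nu_0,\qquad\nu_0=\mathcal N(y,sI).$$
First condition on the magnitudes of the errors. The average over their independent signs is convex and even in each magnitude, so undoing the clipping cannot decrease it. Next, by (F2), the unclipped Gaussian vector has covariance at most $sI$ on $\mathbf 1^\perp$. Add an independent centered Gaussian vector to raise it to $sI$ there. Jensen's inequality gives the claim.

Let $Z=\int_{A_c}\psi_c\,d\nu_0$, and let $\nu$ have density $\psi_c\mathbb 1_{A_c}/Z$ with respect to $\nu_0$. Talagrand's coupling gives
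$$\int Q\,d\nu_0\le2s\,\mathrm{KL}(\nu\|\nu_0)+\int h\,d\nu=-2s\log Z.$$
Let $\beta_t$ be a standard Brownian motion in $\mathbb R^g$. By (4), $\exp(\Lambda_ct/2)\psi_c(y+\beta_t)$ is a martingale. Stop it at time $s$ or on leaving $A_c$, where it vanishes. This gives $\psi_c(y)\le \exp(\Lambda_cs/2)Z$. Therefore $-2s\log Z\le h(y)+s^2\Lambda_c$. ∎

**Theorem 2.** Under Assumptions 1–3 with $\epsilon\le(4K)^{-2}$, Algorithm 1 is online and feasible, and
$$\limsup E[W]\le\gamma_+^4\,\rho+CK\lambda^2\epsilon^{9/2}.\qquad\square$$

*Proof.* The value $U(t)$ depends only on $e(1),\dots,e(t)$. We check (11) with $X_k=Y_k$. The increment bound is Lemma 4(a), and $|\xi|\le2\eta$. Also
$$\mathbf 1^\top Y_k=\mathbf 1^\top Y_0-\sum_{i\le k}\mathbf 1^\top\zeta_i$$
is a random walk with bounded centered steps. Hoeffding's inequality gives the last condition. So Lemma 3 applies.

We have $\|a_k\|^2+h(Y_k)=Q(Y_{k-1}-\zeta_k)$, and $\zeta_k$ is independent of $Y_{k-1}$. Summing Lemma 4(b) gives, for every $M$,
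$$\sum_{k=1}^ME\|a_k\|^2\le Ms^2\Lambda_c+h(Y_0).\tag{15}$$
Since $\bar b$ is constant, $W\le\frac1T\sum_t(w(t)+p(t)-g)^2$. By Lemma 3, (12), (13), (15) and the triangle inequality,
$$\limsup\sqrt{E[W]}\le\sqrt{s^2\Lambda_c/g}+\epsilon^3.$$
Finally, $s^2\le\sigma^4\gamma_+^4+3\epsilon^5$ and $(1-2\delta)^{-2}\le1+12\delta$. Hence $s^2\Lambda_c/g\le\gamma_+^4\rho+CK\epsilon^{9/2}$, and squaring gives the result. ∎

**Remark 3.** Theorems 1 and 2 match to leading order whenever $\gamma_-=\gamma_+>0$. The equality $\gamma_-=\gamma_+$ holds for white errors and every $g$, and for every admissible filter when $g\in\{2,3\}$. For white errors and a single duration, the limiting optimal variance is $\rho$ up to a relative error $C\epsilon^{1/4}$, uniformly in $g\ge2$. □

## VI. Gap to Offline Demand Shaping

An offline scheduler can run the recursion of Algorithm 1 both forward and backward in time, much as in two-filter smoothing [17]. The two corrections are independent, so averaging them halves the cost.

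**Theorem 3.** Under the hypotheses of Theorem 2, there is an offline schedule with
$$\limsup E[W]\le\tfrac12\gamma_+^4\,\rho+CK\lambda^2\epsilon^{9/2}.\qquad\square$$

*Proof.* Let $M=\lceil T/g\rceil$. If $Mg>T$, the scheduler samples the missing errors itself. Put $Y'_M=Y_0$ and, for $k=M-1,\dots,0$,
$$Z_k=Y'_{k+1}+\zeta_{k+1},\qquad Y'_k=P(Z_k),\qquad a'_k=Z_k-Y'_k.$$
Then $Z_k-Z_{k-1}+\zeta_k=a_k'$ for $1\le k<M$. Since $-\zeta_k$ has the law of $\zeta_k$, Lemma 4 and the bound (15) apply to this recursion too.

In Step 2 of Algorithm 1, replace $Y_k$ by $(Y_k+Z_k)/2$. The result is a plan with $X_k=(Y_k+Y'_{k+1})/2$. Indeed, $A_c$ is convex, the extra term $\zeta_{k+1}/2$ keeps $|\xi|\le3\eta$, and the other conditions follow as before. Equation (13) now holds with $(a_k+a'_k)/2$ in place of $a_k$.

The vector $a_k$ depends on $\zeta_1,\dots,\zeta_k$, and $a_k'$ depends on $\zeta_{k+1},\dots,\zeta_M$. So they are independent.

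We claim that $Ea_k=0$. The isometry
$$y\mapsto(y_2,\dots,y_g,y_1+c)-\tfrac cg\mathbf 1$$
preserves $A_c$ and $\psi_c$, so it commutes with $P$. It also fixes $Y_0$. Its linear part is the cyclic shift, which preserves the law of each $\zeta_i$ because $H$ is circulant. Hence all entries of $Ea_k$ are equal. They sum to $0$ by (14), which proves the claim.

It follows that
$$E\Big\|\frac{a_k+a_k'}2\Big\|^2=\frac14\big(E\|a_k\|^2+E\|a_k'\|^2\big).$$
The proof of Theorem 2 now applies with $s^2\Lambda_c/2$ in place of $s^2\Lambda_c$. ∎

The benchmark in [1] is an equilibrium of their offline algorithm. Let $W^\infty$ be its variance. By [1, Theorem 4], $W^\infty$ exceeds the optimum of the convex relaxation by at most $\frac2T\sum_nr_n^2l_n\le2r\mu$. Their online gap is $G^{\rm on}=E[W-W^\infty]/N^2$.

**Corollary 1.** Under the hypotheses of Theorem 2, with white errors and $g\ge2$, every online algorithm satisfies
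$$\liminf E[W-W^\infty]\ge\big(\tfrac12-CK\epsilon^{1/4}\big)\rho,\qquad \liminf\frac{E[W-W^\infty]}{E[W^\infty]}\ge1-CK\epsilon^{1/4}.\qquad\square$$

*Proof.* Here $\gamma_\pm=1$ and $\lambda^2\epsilon^4\le C\rho$. Theorem 1 gives $\liminf E[W]\ge(1-C\epsilon^{1/4})\rho$. Since $2r\mu\to0$, Theorem 3 gives $\limsup E[W^\infty]\le(\frac12+CK\epsilon^{1/2})\rho$. ∎

**Remark 4.** On these instances, the conclusion of [1, Theorem 5] would give
$$E[W-W^\infty]\le2r\mu+\frac{\sigma^2\log T}{T}\longrightarrow0.$$
For small $\epsilon$, Corollary 1 rules this out for every online algorithm. So the valley-filling assumption cannot be dropped, even when all DAs are known in advance, have unrestricted windows, and carry far more traffic than the prediction error. □

The offline variance does not vanish either. For small $\epsilon$ it has the same order as $\rho$, so bounds on the order alone would not have yielded Corollary 1.

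**Theorem 4.** Let Assumptions 1–2 hold with $g\ge2$ and white Gaussian errors. Every algorithm, online or offline, satisfies
$$E[W]\ge\frac{\sigma^4}{16\pi^2\lambda^2+4\pi\sigma^2}-\frac{C\sigma^2}{T}.\qquad\square$$

*Proof.* Take the stationary schedule of Lemma 1, and let $v=e+p^*-g$. Sum the identity $u^*(t)-u^*(t-g)=p^*(t)-p^*(t-1)$ over $t=g,2g,\dots,mg$. This gives
$$\sum_{k=1}^m\big(e(kg)-e(kg-1)\big)=u^*(0)-u^*(mg)+\sum_{k=1}^m\big(v(kg)-v(kg-1)\big).$$
The left side is $\mathcal N(0,2m\sigma^2)$. Taking expected absolute values yields $\sigma\sqrt{m/\pi}\le1+m\sqrt J$. With $m=\lceil4\pi/\sigma^2\rceil$ we obtain
$$J\ge\frac{\sigma^2}{4\pi m}\ge\frac{\sigma^4}{16\pi^2+4\pi\sigma^2}.$$
Lemma 1 completes the proof, since $\epsilon\le C\sigma$. ∎

## VII. Examples

We evaluate Theorems 1 and 2 under Assumption 3. The table gives the coefficient of $\sigma^4/\mu^2$ in the optimal online variance. The limits $T\to\infty$ and $r\to0$ are taken first, followed by $\sigma/\mu\to0$. In the last two rows, $0<\omega<1$ is fixed.

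| Durations | $g$ | Errors | Coefficient |
|---|---|---|---|
| 4 | 4 | white | $5\pi^2$ |
| 6 | 6 | white | $35\pi^2/3$ |
| 4 and 6 | 2 | white | $\pi^2$ |
| 4 and 5 | 1 | white | $0$ |
| 4 and 6 | 2 | $f(a)=\omega^a$ | $\pi^2/(1+\omega)^4$ |
| 6 and 9 | 3 | $f(a)=\omega^a$ | $8\pi^2/\big(3(1+\omega+\omega^2)^2\big)$ |

Moving any fixed fraction, strictly between 0 and 1, of the traffic from four-slot DAs to *longer* six-slot DAs divides the leading term by five. Also, at fixed $\sigma$, stronger positive correlation lowers the coefficient in the last two rows. The valley-filling formula of [1], [2] moves in the opposite direction, because it depends on the partial sums of $f$.

## VIII. Conclusion

When all deferrable applications are non-interruptible and their durations share a divisor $g\ge2$, small white prediction errors force an online variance of $\frac{\pi^2}{3}(g^2-1)\sigma^4/\mu^2$ to leading order on long horizons. On the fully flexible Gaussian instances of Assumption 3 this value is attained, and it is asymptotically at least twice the offline optimum.

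Two constants remain open. One is the online constant when $\gamma_-\ne\gamma_+$. The other is the offline constant, which Theorems 3 and 4 determine only up to a bounded factor for small white Gaussian errors. In the one-dimensional Brownian model of [8], [9] the ratio of the pursuit energy to the offline energy is six, so we do not expect the factor two to be optimal.
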